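# Polynomial-Time Encoding for Complexity-Constrained CDMA at Heavy Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a complexity-constrained CDMA downlink, the sign of each user's matched filter output must equal the bit sent to that user. Shental, Kanter and Weiss counted the inputs with this property and asked how to encode into them without exhaustive search. We answer this question at heavy load, for random binary signatures that are redrawn at every symbol and known to the transmitter. For each sufficiently large fixed load $\beta$, in the large-system limit, there is an equal-rate code with polynomial-time encoding and single-user decoding that carries $\frac12\log\beta-O(\log\log\beta)$ nats per chip. No code obeying the constraint carries more than $\frac12\log\beta+O(1)$. Both bounds also hold under bounded noise weaker than the signal.

## I. Introduction

The cheapest receiver for code-division multiple-access (CDMA) correlates the received chips with one signature and keeps the sign. Studies of randomly spread CDMA (*e.g.*, [1]) usually allow more processing than this. Shental, Kanter and Weiss [2] moved the burden to the transmitter, which may send only those bit vectors that all such receivers reproduce. These vectors are the fixed points of a Hopfield network with self-coupling. Following Gardner [3], they evaluated the expected number of fixed points, and in [4] they treated bounded noise. Both papers end by asking for an encoder that avoids enumeration.

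Local search easily finds one admissible vector. An encoder must do more: its output must have nearly the largest possible entropy, and each user must be able to read a message from its own bits. We prove that this can be done in polynomial time when the load $\beta$ is large and the signatures are redrawn at every symbol. The loss is $O(\log\log\beta)$ nats per chip, out of about $\frac12\log\beta$. We know of no earlier efficient encoder for this channel with a rate guarantee.

Our main tool is incremental approximate message passing, which was developed for optimizing spin glasses [5]–[7] and extended to perceptron models [8], [9]. We combine it with ideas from sampling by stochastic localization [10] and by decimation [11]. Here the algorithm must solve a fixed-point equation while drawing entropy on about $\log\beta$ length scales. On the finest scales it is steered to a marginally stable state, a choice suggested by the hardness of finding strictly stable ones [12]. Random binning, used as in [13], then turns the sampler into a broadcast code.

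## II. Channel Model

A synchronous downlink sends bits $x_k=\pm1$ to $K$ users with signatures of $N$ independent equiprobable chips $s_k^\mu=\pm1$. Let $A$ be the $N\times K$ matrix with entries $s_k^\mu/\sqrt N$. The matched filter outputs are
$$\mathbf y=A^{\mathsf T}A\mathbf x .$$
For a fixed $\kappa\in[0,1)$, the codewords are
$$\mathcal C_\kappa(A)=\{\mathbf x\in\{\pm1\}^K:\ x_ky_k>\kappa\text{ for all }k\}.$$
The case $\kappa=0$ is the channel of [2]. A positive $\kappa$ protects the signs against noise of amplitude at most $\kappa$ [4]. We let $K\to\infty$ with $K/N\to\beta$. Logarithms are natural.

A code spans $B$ channel uses with independent signature matrices, known to the transmitter. Each user has an independent uniform message of at least $BR$ nats. The encoder may be randomized, and must send an element of $\mathcal C_\kappa$ at every use. User $k$ decodes from its own $B$ signs alone.

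The rate $R$ is achievable if the probability that any user errs tends to zero. Let $R^*(\beta,\kappa)$ be the supremum of achievable rates. Let $R^{\rm P}(\beta,\kappa)$ be the supremum when encoding and decoding use a number of arithmetic operations and random draws that is polynomial in $K$, for fixed $\beta$ and $\kappa$. We shall show that $R^{\rm P}/R^*\to1$ as $\beta\to\infty$.

## III. Capacity

Put $\ell=\log\beta$. The letter $C$ denotes constants independent of $K$ and $\beta$. They depend on $\kappa$ only in Sections III-F and III-G.

### A. Upper bound

By Fano's inequality, $\beta R^*\le\limsup N^{-1}\mathbb E\log|\mathcal C_0|$.

**Lemma 1.** For $\beta\ge1$, $\ \limsup N^{-1}\mathbb E\log|\mathcal C_0|\le\frac12\ell+C$.

*Proof.* Let $M=\sqrt NA$, and let $L$ be a power of two in $[K^{1/6},2K^{1/6})$. Let $\mathcal G$ be the event that $\|M\|\le3\sqrt K$ and that, for any two disjoint sets of $j\le L$ rows each, the two partial column sums differ in at least $K/4$ columns. The standard norm bound, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G)\to1$. Changing the signs of columns shows that
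$$\mathbb E\big[|\mathcal C_0|;\mathcal G\big]=2^K\sum_{\mathbf u}\mathbb P(M\mathbf 1=\mathbf u,\ M^{\mathsf T}\mathbf u>0,\ \mathcal G).$$
The sum runs over the at most $(CK/\sqrt N)^N$ integer vectors with $\|\mathbf u\|\le3K$.

Such a vector has $O(K^{2/3})$ distinct entries. Hence all but $O(K^{5/6})$ rows can be grouped into blocks of size $L$ on which $\mathbf u$ is constant. Repeatedly halving the blocks gives binary trees with $N-O(K^{5/6})$ internal nodes in total.

Condition on $M^{\mathsf T}\mathbf u>0$, which has probability at most $2^{-K}$. Visit the nodes from the top down. At each node, independently in every column, exchange the two halves with probability $1/2$. This preserves the conditional law of $M$, and later exchanges do not alter the half-sums at that node.

If the final matrix lies in $\mathcal G$ and has row sums $\mathbf u$, then at every node a randomly signed sum of at least $K/4$ nonzero numbers vanishes. By the Littlewood–Offord inequality [14], this has conditional probability at most $2/\sqrt K$ at each node. Thus $\mathbb E[|\mathcal C_0|;\mathcal G]\le(C\sqrt\beta)^Ne^{o(N)}$. Jensen's inequality on $\mathcal G$, and $|\mathcal C_0|\le2^K$ off $\mathcal G$, complete the proof. ∎

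### B. From martingales to algorithms

For a random variable describing one user, write $\langle X\rangle=\beta\,\mathbb EX$. This represents a sum over the users, per chip.

We use state evolution for rectangular matrices, which holds for binary entries [15, Sec. 2]. Consider finitely many steps of
$$\mathbf z^i=A^{\mathsf T}\mathbf u^i-\sum_{j<i}\mathbb E[\partial_ju^i]\,\mathbf v^j,\qquad 
\mathbf w^i=A\mathbf v^i-\sum_{j\le i}\langle\partial_jv^i\rangle\,\mathbf u^j. \tag{1}$$
The query $\mathbf v^i$ is an entrywise Lipschitz function of the responses $\mathbf z^1,\dots,\mathbf z^i$, and $\mathbf u^{i+1}$ is such a function of $\mathbf w^1,\dots,\mathbf w^i$. Both may also use i.i.d. bounded or Gaussian side variables. Then the joint empirical laws of the entries converge in quadratic Wasserstein distance. In the limit, $(z^i)$ and $(w^i)$ are centered Gaussian and independent of the side variables, with covariances $\mathbb Eu^iu^j$ and $\langle v^iv^j\rangle$, assumed nonsingular. The coefficients in (1) are computed under these limiting laws.

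A *staged sampler* is an algorithm of the following kind. It has a fixed number $J$ of stages and gives the users i.i.d. labels in $\{1,\dots,J,\infty\}$, independently of $A$. In stage $j$ it computes $\bar\xi_k\in[-1,1]$ for each user with label $j$. It then draws conditionally independent signs $\xi_k$ with these means. Users with a finite label are called *pinned*. We write $\mathcal H(m)$ for the entropy of a sign with mean $m$.

Let $\omega,b$ be standard Brownian motions on $[0,T]$, let $\tau\in(0,T)\cup\{\infty\}$ be a random time, and let $U$ be uniform on $[-1,1]$, all independent. The filtration reveals the Brownian paths and, at time $\tau$, the pair $(\tau,U)$. For martingales put
$$[X,H]=\frac d{dt}\langle X_tH_t\rangle ,$$
where all such averages are assumed absolutely continuous.

**Lemma 2.** Let $X,H$ be square-integrable martingales starting at zero, with $[H,H]\le1$ and $|X_{\tau-}|\le1$ on $\{\tau<\infty\}$. Put $\xi=\operatorname{Sign}(X_{\tau-}-U)$ and
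$$\Delta=\int_0^T\Big\{\big([X,\omega]+[X,H]-1\big)^2+\Big(\sqrt{[X,X]-[X,H]^2}-|[X,b]|\Big)_+^2\Big\}dt. \tag{2}$$
Let $F$ be continuous with at most quadratic growth. There is a staged sampler that computes $\mathbf X\in\mathbb R^K$ and $\mathbf u\in\mathbb R^N$ in $O(K^2)$ operations, such that
$$\frac{\|A\mathbf X-\mathbf u\|^2}N,\quad \frac1N\sum_kF\big(X_k,(A^{\mathsf T}\mathbf u)_k\big),\quad \frac1N\sum_{\rm pinned}\mathcal H(\bar\xi_k),\quad \frac1N\sum_{\rm pinned}|X_k-\xi_k|$$
converge in probability, the third stage by stage. Their limits can be made arbitrarily close to, respectively,
$$\Delta,\quad \langle F(X_T,\omega_T+H_T)\rangle,\quad \langle\mathcal H(X_{\tau-});\tau<\infty\rangle,\quad \langle|X_T-\xi|;\tau<\infty\rangle .$$

*Proof.* Divide $[0,T]$ into $J$ dyadic intervals of length $\delta$, with Brownian increments $\omega^j,b^j$. The label is the index of the interval containing $\tau$.

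Condition $X_T$ and $H_T$ on these increments, the label and $U1_{\tau<\infty}$. This does not increase the variance of any martingale increment, and the error tends to zero in $L^2$ as $J\to\infty$. Shrink $H$ slightly, and approximate both variables by centered, piecewise polynomial Lipschitz functions. Take their martingale differences, which are again Lipschitz, and add a small independent Gaussian to each. We obtain linearly independent differences $X^j,H^j$ with $\langle(H^j)^2\rangle<\delta$. Their total mean squared distance from the increments of $X,H$ tends to zero.

We realize these differences through (1). Stage $j$ queries two chip vectors $e_j,e'_j$, whose limiting entries are independent standard Gaussians; $e_1,e_1'$ are side variables. From the responses $z_j,z'_j$ each user forms
$$\omega^j=\sqrt\delta\,z_j,\qquad b^j=\sqrt\delta\Big(\sigma_jz'_j+\sqrt{1-\sigma_j^2}\,z''_j\Big),$$
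where $z''_j$ is a Gaussian side variable and $|\sigma_j|\le1$.

Next query $X^j,H^j$, with responses $w_j,w'_j$. Let $e_{j+1}$ be $w'_j/\sqrt\delta$ plus independent Gaussian noise that brings its variance to one. Define $e'_{j+1}$ by
$$w_j=c_je_{j+1}-d_je'_{j+1},\qquad c_j=\langle X^jH^j\rangle/\sqrt\delta,\qquad d_j=\sqrt{\langle(X^j)^2\rangle-c_j^2}.$$
Martingale differences are orthogonal, so all the $e_j,e'_j$ are orthonormal, as required. The alternating order in (1) is obtained by inserting independent Gaussian queries whose responses are ignored.

Set $\mathbf X=\sum_jX^j$ and $\mathbf u=\sqrt\delta\sum_{j\le J+1}e_j$. By (1), the limiting entry of $A^{\mathsf T}\mathbf u$ is $\omega_T+\sum_jH^j+\sqrt\delta z_{J+1}$. By (1) and Gaussian integration by parts, that of $A\mathbf X-\mathbf u$ is
$$\sum_{j=1}^{J+1}\Big(c_{j-1}+\frac{\langle X^j\omega^j\rangle}{\sqrt\delta}-\sqrt\delta\Big)e_j+\sum_{j=1}^{J+1}\Big(\sigma_j\frac{\langle X^jb^j\rangle}{\sqrt\delta}-d_{j-1}\Big)e'_j,$$
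where undefined terms are zero. Choose $\sigma_j$ to minimize the magnitude of the last coefficient.

The step function $\langle(X^j)^2\rangle/\delta$ tends to $[X,X]$ in $L^1$. It dominates, up to a factor $\beta$, the squares of the step functions for $[X,H]$, $[X,\omega]$ and $[X,b]$, which therefore converge in $L^2$. So the variance of the last display tends to $\Delta$.

For a user with label $j$, let $\bar\xi$ be $X^1+\dots+X^{j-1}$ clipped to $[-1,1]$, and let its sign be $\operatorname{Sign}(\bar\xi-U)$. Since $U$ is unused before stage $j$, we may equivalently draw the sign first and then $U$ given the sign. Doob's inequality gives $\bar\xi\to X_{\tau-}$ in probability. The remaining assertions follow, because the discontinuity $U=\bar\xi$ has probability zero. ∎

It remains to find martingales for which $\Delta$ is small, $X_T$ is close to a sign agreeing with $\omega_T+H_T$, and the pinned entropy is large.

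### C. A single-user diffusion

Functions of time are written in terms of the remaining time $v=T-t$. A dot denotes $d/dt=-d/dv$, and a prime denotes a derivative in the space variable $h$.

Fix absolute constants in this order: a small $a\in(0,1/16)$, a large $v_0$, a number $v_1$ with $(v_0/v_1)^a\le a/2$, and a large $C_*$. Then take $\beta$ large. Until the last step of Lemma 5, implied constants do not depend on these choices.

Let $T_0=2\beta^2/\pi$ and $|T/T_0-1|\le\beta^{-1/4}$. Let $\varphi_v$ be the centered Gaussian density of variance $v$, and define
$$m_0=\varphi_v*\operatorname{Sign},\qquad \bar v=v-\frac{v^2}{2T},\qquad S_0=(\pi\bar v)^{-1/2},\qquad n_0=\int_0^vS_0 .$$
Define the constant $i_0$ by
$$\frac12\int\frac{m_0'^2}{1-m_0^2}\,dh=\frac{i_0}{\sqrt v}. \tag{3}$$

The passage from coarse to fine scales is governed by
$$\varepsilon=\ell^{-4},\qquad r=\frac{\varepsilon v^a}{1+\varepsilon v^a},\qquad \alpha=4ar(1-r)\Big(1-\frac{v_0}v\Big)_+,$$
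$$\lambda=-\alpha v(\pi v)^{1/4},\qquad \Psi=\lambda m_0''.$$
The second Brownian motion will enter with strength
$$q(v)=\int_v^T\frac{pS_0}{n_0^2},\qquad p=r\big[1+\ell^{-1}+1.1(1-r)\big].$$
Pinning takes place between $v_2=\ell^{5/a}$ and $v_3=T_0/\ell$. Its probability $\theta=\mathbb P(\tau\le t)$ starts at zero and satisfies
$$\dot\theta=\frac{1-C_*/\ell}{4i_0}\,v^{-3/2}\,\operatorname{cut}(v).$$
Here $\operatorname{cut}$ is continuous and piecewise linear, equals one on $[2v_2,v_3/2]$, and vanishes outside $[v_2,v_3]$.

With $Z$ standard Gaussian, put
$$\Lambda(v,m)=\theta+(1-\theta)\,\mathbb E\frac{(1-m^2)\zeta^2}{1-m^2\zeta^2},\qquad \zeta=\tanh(q+\sqrt qZ).$$
The expectation is smooth in $(q,m)\in[0,1]\times[-1,1]$ and vanishes at $q=0$. Since $r/v^a$ decreases and $r(v_2)\ge1/2$, we have for $v\ge v_0$, $j\le2$ and $i\le4$,
$$|\partial_v^jq|+|\partial_v^j\theta|+|\partial_v^j\partial_m^i\Lambda|\le Cr\,v^{-1/2-j}. \tag{4}$$

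The remaining unknowns are $T$ and a function $\gamma$ on $[0,2T_0]$. Call them *admissible* if $T$ is in the range above and
$$0\le\gamma\le\beta^2\ \text{ on }[0,v_0],\qquad \int_0^{v_0}\gamma\le2v_0^{1/4},\qquad |\gamma|\le v^{-3/4}\ \text{ for }v>v_0. \tag{5}$$
Solve
$$\partial_vm=\tfrac12m''+fm',\qquad m(0,\cdot)=\operatorname{Sign},\qquad f=\frac{\gamma m+m_0''\,\partial_v\lambda}{1+\Psi'}. \tag{6}$$
For $v\le v_0$ this is the differentiated Parisi equation, as used in [6], [7]. Since $|\Psi'|\le Cav^{-1/4}$, the coefficients are bounded and smooth in $h$. Picard iteration of the heat-kernel formula and the maximum principle give a unique bounded solution. It is odd, increasing and smooth in $h$ for $v>0$.

Let $h_t$ be the unit-variance diffusion with drift $f$ and $h_0=0$, and let $\mathcal L=-\partial_v+\frac12\partial_h^2+f\partial_h$. Functions inside $\langle\cdot\rangle$ are evaluated at $h_t$. Put
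$$S=\langle m'^2\rangle,\qquad n=\langle1-m^2\rangle=\int_0^vS.$$
Define $\chi$ by $\partial_v\chi=\gamma$, with the unique $\chi(0)>0$ for which $\int_0^{v_0}\chi^{-2}=n(v_0)$. Finally, set
$$Y=h+\chi m+\Psi,\qquad x=\operatorname{Sign}(h_T),\qquad y=h_T+\chi(0)x,\qquad V=\operatorname{Cov}(x,y\mid h_t=h).$$
The choice of $f$ gives $\mathcal Lm=\mathcal LY=0$. Thus $m$ and $Y$ are the conditional means of $x$ and $y$, and $\mathcal LV=-m'Y'$. Note that $xy\ge\chi(0)$.

**Lemma 3.** Write $z=h/\sqrt v$. For every admissible pair, $v\ge v_0/2$ and $j\le2$, we have $|\chi|\le Cv^{1/4}$, $\ 1-|m|\ge C^{-1}e^{-0.52z^2}$, and
$$|\partial_h^j(m-m_0)|+v^{-1/2}|\partial_h^j(V-vm_0')|\le Cv^{-1/5-j/2}e^{-0.48z^2}. \tag{7}$$
If $v\ge v_0$ and $|F(h)|\le e^{-z^2/10}$, then
$$|\langle F\rangle|\le C\sqrt v,\qquad \Big|\langle F\rangle-\beta\int F\varphi_t\Big|\le Cv^{1/4}. \tag{8}$$

*Proof.* For $v\ge v_0/8$, the total remaining drift is at most $Cv^{1/4}$. Hence $m$ lies between $m_0(v,h\pm Cv^{1/4})$. This gives the lower bound on $1-|m|$, and also
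$$|m-m_0|\le Cv^{-1/4}e^{-0.49z^2}. \tag{9}$$

We next bound the derivatives uniformly in the cap $\beta^2$, starting with the Gaussian change of variable of [16]. For small $\delta>0$, write $(1-\delta)m=m_0(1,\psi)$ and $w=\psi'$. Then $0\le m'\le w$, $\ w$ vanishes at infinity, and
$$\partial_vw=\tfrac12w''+(f-\psi w)w'-\tfrac12w^3+f'w,\qquad f'\le C|\gamma|w+Cv^{-5/4}1_{v>v_0}.$$
By the maximum principle, $d=1/\max_hw$ satisfies $\partial_v(d-\sqrt v)\ge-C|\gamma|-Cv^{-3/4}$ whenever $d\le\sqrt v$. So $d\ge\sqrt v-Cv^{1/4}$ and $m'\le C/\sqrt v$ for $v\ge v_0/8$.

Now rescale so that the time of interest is $v=1$. On $[1/4,1]$, each derivative of $f$ as a function of $(h,m)$ is bounded by a constant multiple of a function $\Xi(v)$ with $\int\Xi\le C$. Suppose that the first $j\ge1$ derivatives of $m$ are bounded for $v\ge s_j$, where $s_1=1/4$. Then
$$W=(v-s_j)(\partial_h^{j+1}m)^2+(\partial_h^jm)^2$$
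satisfies $-\mathcal LW\le C\Xi(1+W)$, because the two terms $\pm(\partial_h^{j+1}m)^2$ cancel. The maximum principle bounds the next derivative for $v\ge s_{j+1}=(1+s_j)/2$. Interpolating on unit intervals between (9) and the derivative of order 200 gives (7) for $m$.

The density $P_t$ of $h_t$ satisfies
$$P_t-\varphi_t=-\int_0^t\varphi'_{t-s}*(fP_s)\,ds,\qquad\text{and}\qquad \int_0^t(t-s)^{-1/2}(T-s)^{-3/4}ds\le Cv^{-1/4}.$$
Thus $\|P_t-\varphi_t\|_1\le Cv^{-1/4}$ for $v\ge v_0$. Splitting the first integral at $t/2$ also gives
$$\sqrt t\,\|P_t-\varphi_t\|_\infty\le Cv^{-1/4}\Big(1+\sup_{s\le t}\sqrt s\,\|P_s\|_\infty\Big).$$
The supremum is finite because the drift is bounded, so for large $v_0$ it is at most $C$. Since $\beta\min(1,\sqrt{v/t})\le C\sqrt v$, we obtain (8).

In particular $n(v_0)\ge C^{-1}\sqrt{v_0}$. Hence $\chi(0)\le\sqrt{v_0/n(v_0)}\le Cv_0^{1/4}$, and $|\chi|\le Cv^{1/4}$ for $v\ge v_0/8$. It follows that $y-Y$ differs from the remaining Brownian increment by at most $Cv^{1/4}$. From $V=\mathbb E[(x-\operatorname{Sign}h)(y-Y)\mid h]$ we get $|V-vm_0'|\le Cv^{1/4}e^{-0.49z^2}$. The same induction, now starting at $j=0$ and using $\mathcal LV=-m'Y'$, and the same interpolation give (7) for $V$. ∎

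We use Lemma 3 as follows. In each average below, $(m,V,P_t)$ may be replaced by $(m_0,vm_0',\varphi_t)$, with an error $O(v^{-1/8})$ times the size given by parabolic scaling. This error also absorbs the factor $\sqrt{T_0/T}$. Where powers of $1\pm m$ occur in denominators, the integrands and their errors still decay at least as fast as $e^{-0.3z^2}$. To this accuracy, Gaussian integration gives
$$S\simeq S_0,\qquad n\simeq n_0,\qquad \dot S\simeq\langle m''^2\rangle\simeq\dot S_0,\qquad \langle m'm_0'''\rangle\simeq-\frac{S_0}{2\bar v}. \tag{10}$$

### D. Choosing the drift

For $v\ge v_0$ let
$$D=\langle V\Lambda(v,m)\rangle,\qquad c=\langle m'\Psi'\rangle,\qquad \Theta=\langle m'\rangle+\chi S+c+\dot D .$$
We shall see that $\Theta=1$ removes the first term of (2). For $v\le v_0$ let $\Gamma(v)=\int_0^v\chi^{-2}-n(v)$, so that $\Gamma(0)=\Gamma(v_0)=0$.

**Lemma 4.** Some admissible pair has the following properties.

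1. On $[v_0,T]$, $\ \Theta=1$ and $\chi\sqrt S=1-r+O\big(ar(1-r)+\varepsilon v_0^a\big)$.
2. On $(0,v_0)$, $\ \Gamma\le0$ and $0\le\langle m'\rangle\le2$. Where $\Gamma=0$, we have $\chi^2S=1$ and $\langle m'\rangle+\chi S=1+O(\varepsilon)$.
3. $\int_{\{\Gamma<0\}}(1+S)\,dv\le Cv_0^{1/4}\beta^{-2}$, and $\chi(0)\ge1-C\varepsilon$.

*Proof.* Start with any admissible pair. We have
$$\mathcal L(V\Lambda)=-m'Y'\Lambda+V\big(\dot\Lambda+\tfrac12m'^2\Lambda_{mm}\big)+V'm'\Lambda_m .$$
Apply $\mathcal L$ once more, using $\mathcal LF'=(\mathcal LF)'-f'F'$. With (4) and Lemma 3 this gives
$$\dot D=O(rv^{-1/2}),\qquad \ddot D=O(rv^{-3/2}). \tag{11}$$

Put $g=\langle(f-\gamma m)'m'\rangle$. Then $\partial_v\langle m'\rangle=\gamma S+g$, and so
$$\partial_v\Theta=2\sqrt S\,\partial_v\big(\chi\sqrt S-\mu\big),\qquad \mu(v):=1-\int_{v_0}^v\frac{g+\partial_vc-\ddot D}{2\sqrt S}. \tag{12}$$
Apply Lemma 3 to $g$ and to $\partial_vc=-\langle\mathcal L(m'\Psi')\rangle$. This yields
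$$g+\partial_vc=-\frac{S_0}{2\bar v}\,\partial_v\lambda-\partial_v\Big(\frac{\lambda S_0}{2\bar v}\Big)+O(rv^{-11/8}).$$
Substituting $\lambda$, and using $\bar v=v(1+O(v/T))$, we find
$$\partial_v\mu=-\frac\alpha{4v}-\frac{\partial_v\alpha}2+O\Big(rv^{-9/8}+\frac{ar(1-r)}T\Big).$$
Now $\alpha/4v=(1-v_0/v)\,\partial_vr$ and $r\le\varepsilon v^a$, and $v^ar(1-r)$ is increasing. Integration gives
$$\mu=1-r+O\big(ar(1-r)+\varepsilon v_0^a\big). \tag{13}$$

Define new pairs $(\hat\gamma,\hat T)$ as follows.

- On $[0,v_0]$, $\hat\gamma$ is any minimizer of $\int_0^{v_0}\hat\gamma\,\Gamma$ subject to (5).
- On $(v_0,T)$, $\ \hat\gamma=\partial_v(\mu/\sqrt S)$. Beyond $T$ it is zero.
- $\hat T=T\,\Theta(T)^2$.

These pairs are admissible. Indeed, $|\mu|\le1.1$, $\ |\partial_vS_0^{-1/2}|\le0.56\,v^{-3/4}$ and $v|\partial_v\mu|\le C(a+v_0^{-1/8})$, so (10) gives $|\hat\gamma|\le v^{-3/4}$. At $v=T$ we have $h=0$, so (7) and (11) give $\hat T=T_0(1+O(T^{-1/5}))$.

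The admissible set is convex, and it is compact when $\gamma$ carries the weak-$*$ topology of $L^\infty$. The correspondence has nonempty convex values. To see that its graph is closed, take a convergent sequence of pairs. For $v>0$, the functions $m,V$ and their $h$-derivatives are locally precompact, and the laws of $h$ are tight. Since $f$ is affine in $\gamma$, all subsequential limits solve the limiting equations, whose solutions are unique. Hence $\Gamma$ converges uniformly and $\Theta(T)$ converges. Moreover $\partial_v\mu$ and $\partial_vS$ are affine in $\gamma(v)$, with coefficients that converge boundedly almost everywhere. So $\hat\gamma$ converges weak-$*$ above $v_0$.

The Kakutani–Fan–Glicksberg theorem [17] now gives a fixed point, and we examine it. On $(0,v_0)$,
$$\partial_v\Gamma=\chi^{-2}-S,\qquad \partial_v^2\Gamma=\langle m''^2\rangle-2\gamma\big(\chi^{-3}+\langle m'^3\rangle\big).$$
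On a component of $\{\Gamma>0\}$, minimality forces $\gamma=0$. Then $\Gamma$ is convex there and vanishes at both ends, which is impossible. So $\Gamma\le0$.

It follows that $\partial_v\Gamma(v_0)\ge0$, that is, $\chi(v_0)\le S(v_0)^{-1/2}<2v_0^{1/4}$. The integral constraint in (5) is therefore slack, and minimality forces $\gamma=\beta^2$ on $\{\Gamma<0\}$. This set has measure at most $2v_0^{1/4}\beta^{-2}$. None of its components lies in $[v_0/2,v_0]$, because there $\langle m''^2\rangle\le C\beta$ would make $\Gamma$ concave. So $\Gamma$ vanishes near $v_0$, and $\chi\sqrt S=1=\mu$ at $v_0$.

At the fixed point we thus have $\chi\sqrt S=\mu$ on $[v_0,T]$, and $\Theta(T)=1$. Part 1 follows from (12) and (13).

Where $\Gamma=0$ in $(0,v_0)$ we have $\partial_v\Gamma=0$, which is $\chi^2S=1$. Consequently,
$$\partial_v\big(\langle m'\rangle+\chi^{-1}+\beta^2\Gamma\big)=(\beta^2-\gamma)\,\partial_v\Gamma=0\quad\text{on }(0,v_0).$$
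The conserved value is $1-\dot D(v_0)=1+O(\varepsilon)$. Since $\langle m'\rangle$ is nonnegative and increasing in $v$, this proves part 2. Letting $v\to0$ gives $\chi(0)\ge1-C\varepsilon$. Finally, $\int S=\int\chi^{-2}$ over each component of $\{\Gamma<0\}$, which completes part 3. ∎

### E. Inserting the information

Fix the pair given by Lemma 4.

**Lemma 5.** There are martingales $X,H$ satisfying the hypotheses of Lemma 2, and variables $x=\pm1$ and $y$ with $xy\ge1-C\varepsilon$, such that $|X_T-x|\le2$ and
$$\Delta+\langle|X_T-x|\rangle+\langle(\omega_T+H_T-y)^2\rangle+\langle|X_T-\xi|;\tau<\infty\rangle\le C\ell^{-2}, \tag{14}$$
$$\langle\mathcal H(X_{\tau-});\tau<\infty\rangle\ge\tfrac12\ell-C\log\ell. \tag{15}$$

*Proof. Step 1: construction for $v\ge v_1$.* Under a reference law, let $h$ be the diffusion above and let $\zeta$ be an independent martingale starting at zero. Until $\tau$ it diffuses with volatility $\sqrt{\dot q}\,(1-\zeta^2)$, so it is distributed as $\pm\tanh(q+\sqrt qZ)$. At $\tau$ it jumps to $\pm1$, preserving its mean.

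Weight the reference law by the positive martingale $1+m\zeta$. The laws of $h$ and of $\tau$ are unchanged. By Girsanov's theorem,
$$dh=\Big(f+\frac{\zeta m'}{1+m\zeta}\Big)dt+d\omega,\qquad 
d\zeta=\frac{\dot q(1-\zeta^2)^2m}{1+m\zeta}\,dt+\sqrt{\dot q}\,(1-\zeta^2)\,db$$
away from $\tau$, with $\omega,b,\tau$ independent. Define
$$X=\frac{m+\zeta}{1+m\zeta},\qquad \tilde Y=Y+\frac{\zeta V}{1+m\zeta},\qquad H=\tilde Y-\omega .$$
Multiplying $X$ and $\tilde Y$ by $1+m\zeta$ gives the reference martingales $m+\zeta$ and $Y+\zeta(mY+V)$. So $X$ and $H$ are martingales.

At $\tau$, both $\zeta$ and $X$ jump to a sign with mean $X_{\tau-}$, which we realize as $\xi$. The coefficients above are locally Lipschitz, so the process is adapted to the filtration of Lemma 2.

Let $G=(\zeta V/(1+m\zeta))'$. Averaging over the sign of $\zeta$ under the reference law gives
$$\begin{gathered}
\mathbb E[X\tilde Y\mid h]=mY+V\Lambda,\qquad \mathbb E[1-X^2\mid h]=(1-m^2)(1-\Lambda),\qquad \mathbb E[\partial_hX\mid h]=m'(1-\Lambda),\\
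\mathbb E[G\mid h]=-\frac{Vm'\Lambda}{1-m^2},\qquad \mathbb E[(\tilde Y-Y)^2\mid h]=\frac{V^2\Lambda}{1-m^2}.
\end{gathered} \tag{16}$$

Put $\eta=a(1-r)+\ell^{-2}$. We have $\varepsilon/r=\varepsilon+v^{-a}$ and $v^{-a}=(1-r)(\varepsilon+v^{-a})$. The choice of $v_1$ therefore gives $\varepsilon v_0^a\le r\eta$ and $v^{-1/8}\le\eta$ for $v\ge v_1$. In particular, $\chi\sqrt S=1-r+O(r\eta)$.

*Step 2: the integrand of (2) vanishes for $v\ge v_1$.* The first identity in (16) gives $[X,\omega]+[X,H]=\Theta=1$. By (4), (11) and (16),
$$[X,H]=1-\langle m'(1-\Lambda)\rangle=\sqrt S\,\big(1-r+O(r\eta)\big),\qquad [X,X]=S\big(1+O(r\eta)\big).$$
The coefficient of $db$ in $dX$ is $\sqrt{\dot q}\,(1-X^2)$. Hence
$$[X,X]-[X,H]^2=S_0\,r\big(2-r+O(\eta)\big),\qquad [X,b]^2=S_0\,p\big(1+O(\eta)\big).$$
Since $p-r(2-r)=r[\ell^{-1}+0.1(1-r)]$ and $a$ is small, the second quantity is the larger.

*Step 3: $[H,H]\le1$ for $v\ge v_1$.* The coefficient of $d\omega$ in $dH$ is $\chi m'+\Psi'+G$. The square of $\chi m'+\Psi'$ contributes $(1-r)^2+O(r\eta)$. By (16), its cross term with $G$ is $O(rv^{-1/4})$.

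Before $\tau$, the term $G^2$ and the $db$ term contribute at most
$$q\langle V'^2\rangle+\dot q\langle V^2\rangle+O(rv^{-1/4})=v^2(q\dot S_0+\dot qS_0)+O(r\eta).$$
For $w\ge v$ we have $p(w)\le p(v)(w/v)^{C\eta(v)}$ and $w/v\le n_0(w)^2/n_0(v)^2$. So $q\le(1+C\eta)p/n_0$, and the contribution is at most $pE+O(r\eta)$, where $E=v^2\frac d{dt}(S_0/n_0)$.

Write $1-v/T=\cos\vartheta$ with $\vartheta\in(0,\pi/2]$. Then $S_0/n_0=1/(T\vartheta\sin\vartheta)$ and
$$E=\tan^2(\vartheta/2)\Big(\frac1{\vartheta^2}+\frac{\cot\vartheta}\vartheta\Big)\le\frac{2\tan^2(\vartheta/2)}{\vartheta^2}\le\min\Big\{\frac8{\pi^2},\ \frac12+\frac{Cv}T\Big\}. \tag{17}$$

It remains to count the jump at $\tau$ and the term $G^2$ after $\tau$. Both vanish for $v>v_3$. For $v\le v_3$,
$$\beta\varphi_t(h)=\tfrac12+O\big((1+z^2)/\ell\big). \tag{18}$$
Since $\tilde Y-Y=V(X-m)/(1-m^2)$, the jumps contribute at most $\dot\theta\langle V^2/(1-m^2)\rangle$. By (3), the leading value of this is $\dot\theta\,i_0v^{3/2}$.

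After $\tau$, put $g_\pm=(\log(1\pm m_0))'$. The leading value of the $G^2$ term is
$$\frac{\theta v^2}4\sum_\pm\int(1\pm m_0)\,g_\pm'^2\,dh=-\frac{\theta v^2}4\,\partial_v\sum_\pm\int(1\pm m_0)\,g_\pm^2\,dh=\frac{\theta i_0\sqrt v}2 .$$
The first equality follows from the heat equation by integration by parts, and the second from (3).

Both leading values have relative error $O(\ell^{-1}+v^{-1/8})$. Their sum is at most $\frac12(1-C_*/\ell)$ on $[v_2,v_3]$, and at most $\frac14\sqrt{v/v_2}\le0.26\,r$ below $v_2$. Using $1-r\le1/\ell$ for $v\ge v_2$, we conclude that
$$[H,H]\le\begin{cases}(1-r)^2+0.82\,p+O(r\eta),&v>v_3,\\[2pt] 1-C_*/2\ell+O(1/\ell),&v_2\le v\le v_3,\\[2pt] (1-r)^2+0.51\,p+0.3\,r+O(r\eta),&v_1\le v<v_2.\end{cases}$$
Because $p\le1.06\,r(2-r)$, all three bounds are at most one.

*Step 4: entropy.* Before $\tau$ we have $\operatorname{artanh}X=\operatorname{artanh}m+\operatorname{artanh}\zeta$. The function $\log\mathcal H(\tanh s)$ has a bounded derivative, so
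$$\mathbb E[\mathcal H(X)\mid h,\tau>t]\ge(1-C\sqrt q)\,\mathcal H(m).$$
The heat equation and (3) give $\frac12\int\mathcal H(m_0)\,dh=i_0\sqrt v$. By Lemma 3 and (18), the left side of (15) is therefore at least
$$\Big(1-\frac C\ell\Big)\int\dot\theta\,i_0\sqrt v\,dv\ \ge\ \frac{1-(C+C_*)/\ell}4\,\log\frac{v_3}{4v_2}.$$
This proves (15).

*Step 5: the interval $v<v_1$.* From now on, constants may depend on the absolute constants $a,v_0,v_1,C_*$. After $t_1=T-v_1$ we discard $\zeta$ and continue with
$$dh=f\,dt+d\omega,\qquad dX=m'\,d\omega,\qquad dH=\sigma(v)\,(\chi m'+\Psi')\,d\omega .$$
There are three cases.

- On $(v_0,v_1)$, the quantities $r$, $\lambda$, $\dot D$ and $\chi^2S-1$ are $O(\varepsilon)$. Taking $\sigma=1-C\varepsilon$ gives $[H,H]\le1$, and the integrand of (2) is $O(\varepsilon)$.
- Where $\Gamma=0$, take $\sigma=1$. Lemma 4 gives the same conclusions.
- Where $\Gamma<0$, take $\sigma=0$. The integrand of (2) is at most $1+S$, and its integral is $O(\beta^{-2})$.

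Thus $\Delta=O(\varepsilon)$. With $x,y$ defined from $h_T$ as before,
$$X_T-x=(X-m)_{t_1},\qquad \omega_T+H_T-y=(\tilde Y-Y)_{t_1}-\int_{t_1}^T(1-\sigma)(\chi m'+\Psi')\,d\omega .$$
At $t_1$ we have $\langle|X-m|\rangle=n(v_1)\,\mathbb E|\zeta|=O(\sqrt\varepsilon)$. The third term of (14) is $O(\varepsilon)$ by (16) and Lemma 4. For a pinned user, $X_T-\xi=x-m_{t_1}$, so the fourth term equals $\theta(v_1)n(v_1)=O(\varepsilon)$. Since $\sqrt\varepsilon=\ell^{-2}$, this proves (14). ∎

### F. Exact codewords

**Lemma 6.** For large $\beta$, there is a polynomial-time staged sampler that is symmetric in the users, always outputs some $\mathbf x\in\mathcal C_\kappa(A)$, and satisfies
$$\lim\frac1N\,\mathbb E\sum_{\rm pinned}\mathcal H(\bar\xi_k)\ge\tfrac12\ell-C\log\ell,\qquad 
\limsup\frac1N\,\mathbb E\,\#\{k\text{ pinned}:x_k\ne\xi_k\}\le C\ell^{-2}.$$

*Proof.* Let $\nu=(1-\kappa)/4$. Apply Lemmas 2 and 5 with
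$$F(X,Y)=\min_{s=\pm1}\big\{|X-s|+(X-s)^2+(1-\nu-sY)_+\big\}.$$
Since $xy\ge1-\nu/2$, (14) gives $\langle F\rangle\le C\ell^{-2}$. Let $x_k^0$ be the minimizing sign for user $k$.

Starting from $\mathbf x^0$, repeatedly flip a uniformly chosen bit with $x_ky_k\le\kappa$. Each flip raises $\|A\mathbf x\|^2/4$ by $1-x_ky_k\ge4\nu$. The procedure therefore always reaches $\mathcal C_\kappa$ within $O(K^2)$ flips. We show that it typically needs far fewer.

With probability tending to one, $\|A\mathbf z\|^2\le(1+\nu)\|\mathbf z\|^2$ for all $\mathbf z$ with at most $s=\lfloor N/C\ell\rfloor$ nonzero entries [18]. This implies $\|A\mathbf z\|\le2(\|\mathbf z\|+\|\mathbf z\|_1/\sqrt s)$ for every $\mathbf z$ [19, Prop. 3.5]. Taking $\mathbf z=\mathbf X-\mathbf x^0$ gives $\|A\mathbf x^0-\mathbf u\|\le C\sqrt N/\ell$.

After $i\le s$ flips the state is $\mathbf x^0-2\mathbf z$, where $\mathbf z$ is the restriction of $\mathbf x^0$ to at most $i$ coordinates. Hence
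$$4\nu i\le\|A\mathbf z\|^2-\mathbf z^{\mathsf T}A^{\mathsf T}\mathbf u-(A\mathbf z)^{\mathsf T}(A\mathbf x^0-\mathbf u)\le2\nu i+\frac{CN}{\ell^2}+\frac{C\sqrt{Ni}}\ell .$$
This forces $i\le CN/\ell^2<s$, so the procedure stops within that many flips. Finally, use $|x_k^0-\xi_k|\le|x_k^0-X_k|+|X_k-\xi_k|$ together with (14) and (15). ∎

### G. Coding

Let $h_j$ be the limit of $\mathbb E[\mathcal H(\bar\xi_k);\,k\text{ has label }j]$. By Lemma 6, $\beta\sum_jh_j\ge\frac12\ell-C\log\ell$. For large $K$, a given user is pinned and has $x_k\ne\xi_k$ with probability at most $\delta/2$, where $\delta=C/\beta\ell^2$.

An inner block consists of $L$ channel uses, where $L$ is large but independent of $K$. We run one copy of the sampler for each use, in parallel. The *stage-$j$ string* of a user records its sign $\xi_k$ in the uses where its label is $j$, and zero elsewhere. Put
$$Q_j=\big\lceil e^{Lh_j-L^{2/3}}\big\rceil,\qquad Q=\Big\lfloor e^{-L\delta\log(e/\delta)-\sqrt L}\prod_jQ_j\Big\rfloor .$$
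Each user shares three kinds of independent random data with the transmitter:

- its labels;
- for each $j$, a uniformly random hash function from strings to $\{1,\dots,Q_j\}$;
- for each of $Q$ inner symbols, a uniform target in $\prod_j\{1,\dots,Q_j\}$.

In stage $j$, the samplers prescribe a product law $P$ for the user's string. The encoder draws the string with law exactly $P$, while maximally coupling its hash with the $j$th coordinate of the target being sent. This takes a bounded number of operations per user. Target coordinates are independent and uniform, so the $L$ runs have exactly the law of independent runs of the sampler.

Separate the strings with $P>e^{-\sqrt L}/Q_j$, and apply a second-moment bound over the hash function to the rest. This shows that the hash misses its target with probability at most
$$\mathbb P\big(-\log P(\text{string})<\log Q_j+\sqrt L\big)+e^{-\sqrt L/2}.$$
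Here $-\log P(\text{string})$ is a sum of $L$ i.i.d. variables with bounded variance and mean tending to $h_j$. If $h_j>0$, the bound vanishes as $K\to\infty$ and then $L\to\infty$. If $h_j=0$, then $Q_j=1$ and no miss is possible.

The receiver lists all sign patterns on its pinned positions within Hamming distance $\delta L$ of what it received. It looks for an inner symbol whose target equals the hash vector of a listed pattern. The list has at most $e^{L\delta\log(e/\delta)}$ entries, and it contains the true pattern with probability tending to one. The other targets are independent of the list, so a wrong symbol matches with probability at most $e^{-\sqrt L}$.

For any $\epsilon>0$ we can thus fix $L$ so that each inner symbol is decoded wrongly with probability at most $\epsilon$, whatever symbols are sent. With fresh shared data, these errors are independent across inner blocks.

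Give each user an outer code of length $O(\epsilon^{-2}\log K)$ and relative distance $4\epsilon$. By the Gilbert–Varshamov bound it can carry $(1-4\epsilon)\log Q-\log2$ nats per inner symbol. Its length is logarithmic, so greedy construction and nearest-neighbor decoding take polynomial time. By Hoeffding's inequality each user errs with probability at most $K^{-2}$, so all users succeed with probability tending to one. By averaging, the shared data can be fixed in advance.

As $\epsilon\to0$ and $L\to\infty$, the rate tends to $\sum_jh_j-\delta\log(e/\delta)$, and $\beta\delta\log(e/\delta)=O(1/\ell)$. Together with Lemma 1, this proves our main result.

**Theorem.** Fix $\kappa\in[0,1)$, and let the binary signatures be independent across channel uses and known to the transmitter. There are constants $C_\kappa$ and $C$ such that, for every sufficiently large load $\beta$,
$$\tfrac12\log\beta-C_\kappa\log\log\beta\ \le\ \beta R^{\rm P}(\beta,\kappa)\ \le\ \beta R^*(\beta,\kappa)\ \le\ \tfrac12\log\beta+C. \tag{19}$$

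## IV. Results

By (19), polynomial-time codes attain a fraction $1-O(\log\log\beta/\log\beta)$ of the capacity. At large $\beta$, the saddle-point formula of [2] reduces to $\frac12\log(2e\beta/\pi)+o(1)$ nats per chip. That formula identifies the number of codewords with its expectation. The theorem confirms its leading term without this assumption, as a rate at which the users decode separately. The leading term is the same for every fixed noise bound $\kappa<1$.

The sampler also gives a statement about the Hopfield network with self-coupling, with $K$ neurons and $N\sim K/\beta$ patterns. Its pinned signs have conditional entropy at least $\mathbb E\sum\mathcal H(\bar\xi_k)$ given $A$ and the labels. They can be recovered from $\mathbf x$ and the labels with $O(N/\ell)$ further nats. So, for large $\beta$, the output is an exact fixed point whose entropy given $A$ is at least $N(\frac12\ell-C\log\ell)$. By Lemma 1, this is within $O(N\log\ell)$ of the entropy of a uniformly chosen fixed point.

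The factor $\frac12$ can be read from the constraint $[H,H]\le1$. By (17), maintaining the fixed-point equation uses half of this budget on every intermediate scale. The other half pays for pinning, and Lemma 1 shows that no better division is possible to leading order.

## V. Concluding Remarks

At heavy load, and with signatures redrawn at every symbol, a transmitter can serve sign receivers at asymptotically the full constrained capacity without enumerating codewords. The code gives every user the same rate by coding over $O(\log K)$ channel uses. It does not single out a set of users who receive uncoded bits, as envisaged in [2].

The result is asymptotic. Its constants are large, and the sampler's update functions, which do not depend on $K$, come from an existence proof. We have not determined $R^{\rm P}$ at moderate loads, or whether the $\log\log\beta$ term in (19) can be replaced by a constant.
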